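# A Sum-of-Squares Proof of Ordinal-Poisson Identifiability

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper concerns the direction of a causal edge between an ordinal variable and a Poisson variable. Shaska, Mitra, Wang, and Johnson showed, using zero sets of analytic functions, that the joint distribution determines this direction outside a set of parameters of Lebesgue measure zero. We obtain their result by expanding one square. If both directions produce the same distribution, then the probabilities of the counts 0, 1, and 2 force all conditional Poisson rates to coincide, and the two variables are independent. The argument also places the exceptional parameters in explicit hyperplanes, allows any strictly increasing link function, and covers ordinal variables with only two levels.**

***Index Terms*—causal discovery, identifiability, ordinal data, Poisson mixtures**

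## I. Introduction

Directed acyclic graphs are a standard description of cause and effect among random variables [1]. Different graphs can generate the same joint distribution, so learning a graph without interventions requires a restricted model [2]. Restrictions that suffice are known when every node is ordinal [3] and when every node is Poisson [4]. Motivated by epidemiological records containing both kinds of data, Shaska, Mitra, Wang, and Johnson [5] introduced a model with both kinds of node. Their main result [5, Theorems 1 and 2] is that the direction of an ordinal-Poisson pair is identifiable for almost all parameter values.

Here we give an elementary proof of that result in full. The proof compares the two marginal distributions of the count, in which the ordinal link function does not appear.

Earlier treatments of the mixed pair work with the conditional distribution of the ordinal variable. Following [3], the proof in [5] eliminates parameters to reach analytic equations. Mishra, Wang, Johnson, and Mitra [6] replace the Poisson node by a class of exponential families and study ratios of ordered logit probabilities. Mishra and Mitra [7], also using the ordered logit, obtain identifiability at every nonzero edge weight for regular one-parameter exponential families, and they orient mixed edges in larger graphs.

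The principle we use is classical: a mixture of Poisson distributions with different rates is not Poisson [8]. Park and Raskutti [4] used it, in the form of overdispersion, to identify all-Poisson graphs, and their argument is the closest to ours. The sum of squares below is a form of the equality case of $p_1^2\le 2p_0p_2$, the Cauchy–Schwarz inequality for mixed Poisson probabilities $p_j$ that underlies Chao's population size estimator [9]. What we add is the observation that this identity settles the mixed problem of [5].

The paper makes two contributions:

1) We deduce both theorems of [5] from one finite identity, without invoking any of the results above.
2) We show that the two directions can agree only when the variables are independent. This requires neither an analytic link nor a third ordinal level.

Section II describes the model. Section III states the theorems and compares the proof with earlier ones, and Section IV concludes. The complete proofs are in Section V.

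Notation: Vectors are set in boldface and sets in calligraphic type. The index $j$ ranges over the counts $\{0,1,2,\dots\}$, and $l$ ranges over the ordinal levels $\{1,\dots,L\}$.

## II. Problem Setup

We recall the two-node model of [5], omitting node subscripts from the parameters. The Poisson node is $X_1$, and the ordinal node $X_2$ has $L\ge 2$ levels. Fix a strictly increasing *link function* $F:\mathbb{R}\to(0,1)$, and put $F(-\infty)=0$ and $F(\infty)=1$. Each direction of the edge gives a family of joint mass functions.

- *Poisson cause* ($X_1\to X_2$): The parameters are a rate $\lambda>0$, an edge weight $\beta\in\mathbb{R}$, and thresholds $-\infty=\theta_0<0=\theta_1\le\theta_2\le\dots\le\theta_L=\infty$. The probability that $X_1=j$ and $X_2=l$ is
$$
\mathbb{P}_{X_1\to X_2}(j,l)=\big[F(\theta_l-\beta j)-F(\theta_{l-1}-\beta j)\big]\frac{\lambda^je^{-\lambda}}{j!}. \tag{1}
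$$

- *Ordinal cause* ($X_2\to X_1$): The parameters are a probability vector $\boldsymbol{\pi}=[\pi_1,\dots,\pi_L]$ and positive rates $\boldsymbol{\mu}=[\mu_1,\dots,\mu_L]$. The same event has probability
$$
\mathbb{P}_{X_2\to X_1}(j,l)=\pi_l\,\frac{\mu_l^je^{-\mu_l}}{j!}. \tag{2}
$$

Lebesgue measure refers to the free coordinates, which are $(\theta_2,\dots,\theta_{L-1},\beta,\lambda)$ in (1) and $(\mu_1,\dots,\mu_L,\pi_1,\dots,\pi_{L-1})$ in (2).

In [5], it is assumed that $L\ge3$ and that the cumulative link $F$ is analytic with nowhere vanishing derivative. Such a link is strictly increasing, so that setting is contained in ours. The theorems of [5] are stated for the vector $\boldsymbol{\mu}$, while its regression model takes $\mu_l=e^{\alpha l}$ with $\alpha\in\mathbb{R}$. We cover both parametrizations.

## III. Main Results

We first define the parameters at which the direction cannot be recovered, and then locate them.

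### A. Definitions

**Definition 1.** *The parameters $(\boldsymbol{\theta},\beta,\lambda)$ and $(\boldsymbol{\mu},\boldsymbol{\pi})$ match if*
$$
\mathbb{P}_{X_1\to X_2}(j,l)=\mathbb{P}_{X_2\to X_1}(j,l)\quad\text{for all } j,l. \tag{3}
$$

The two exceptional sets of [5] are then
$$
\mathcal{D}_1=\{(\boldsymbol{\theta},\beta,\lambda):\text{ some }(\boldsymbol{\mu},\boldsymbol{\pi})\text{ matches it}\}, \tag{4}
$$
$$
\mathcal{D}_2=\{(\boldsymbol{\mu},\boldsymbol{\pi}):\text{ some }(\boldsymbol{\theta},\beta,\lambda)\text{ matches it}\}. \tag{5}
$$
Thus $\mathcal{D}_1$ collects the models with a Poisson cause that can be imitated by an ordinal cause, and $\mathcal{D}_2$ collects those for which the roles are exchanged.

### B. Identifiability

**Theorem 1.** *Let $L\ge2$ and let $F$ be strictly increasing. Every point of $\mathcal{D}_1$ has $\beta=0$. In particular, $\mathcal{D}_1$ is a Lebesgue null set.*

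*Proof.* See Appendix V-A. □

Restricting the competing rates to $\mu_l=e^{\alpha l}$ can only shrink $\mathcal{D}_1$, so Theorem 1 covers that case too. The same computation handles an ordinal cause.

**Theorem 2.** *Let $L\ge2$ and let $F$ be strictly increasing. At every point of $\mathcal{D}_2$, the rates $\mu_l$ with $\pi_l>0$ are all equal. In particular, $\mathcal{D}_2$ is a Lebesgue null set. Under the parametrization $\mu_l=e^{\alpha l}$, the corresponding set of pairs $(\alpha,\boldsymbol{\pi})$ is also null.*

*Proof.* See Appendix V-B. □

The exception $\beta=0$ cannot be removed, since every such point is matched by $\mu_l=\lambda$ and $\pi_l=F(\theta_l)-F(\theta_{l-1})$. Hence, with unrestricted rates, $\mathcal{D}_1$ is exactly the set where the edge has weight zero.

### C. Comparison with Earlier Proofs

The proof in [5] performs a separate elimination for each theorem. One produces an equation with four values of $F^{-1}$, and the other an equation with quotients of increments of $F$ and a square root. It then checks that these expressions are analytic and applies the theorem on zero sets of analytic functions, which further requires that neither expression vanish identically. None of these steps is needed here.

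The generic result of [6] is for the logit link, and for count data it again relies on the zero set of an analytic function. In [7], a parentless count may have an arbitrary positive distribution. The marginal of the count then cannot separate the two directions, so the ordinal conditional must be analyzed. We use the assumption of [5] that a parentless count is Poisson, and we do not recover the broader results of [6] and [7]. This difference in models also explains why our case $L=2$ is consistent with the two-level non-identifiability result of [7].

Finally, the theorem of [4] concerns graphs in which every node is Poisson, but its method could be adapted to give our step (8). One would compute the mean and variance of the count in both directions, using the Poisson moments and the law of total variance. Identity (7) reaches the same conclusion directly from three values of the mass function. Because it uses (3) only for $j\in\{0,1,2\}$, both theorems remain true when all larger counts are recorded as "three or more."

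## IV. Conclusions

The bivariate identifiability theorems of [5] follow from the fact that a vanishing sum of nonnegative terms vanishes term by term. The two causal directions can share a distribution only when the variables are independent, for any strictly increasing link and any number $L\ge 2$ of levels. We have not treated the extension to larger graphs conjectured in [5]; see [7] for results in that direction.

## V. Appendix

### A. Proof of Theorem 1

Suppose that $(\boldsymbol{\theta},\beta,\lambda)$ and $(\boldsymbol{\mu},\boldsymbol{\pi})$ match. Multiply (3) by $j!$ and sum over $l$. The bracketed terms in (1) add up to $F(\infty)-F(-\infty)=1$, so
$$
\sum_{l=1}^{L}\pi_le^{-\mu_l}\mu_l^{\,j}=e^{-\lambda}\lambda^j. \tag{6}
$$
Expanding a square and applying (6) with $j=2,1,0$ gives
$$
\sum_{l=1}^{L}\pi_le^{-\mu_l}(\mu_l-\lambda)^2=e^{-\lambda}\big(\lambda^2-2\lambda\cdot\lambda+\lambda^2\big)=0. \tag{7}
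$$
No term on the left is negative, and therefore
$$
\mu_l=\lambda\quad\text{whenever }\pi_l>0. \tag{8}
$$

By (8), the right side of (2) equals $\pi_l\lambda^je^{-\lambda}/j!$ for every $l$. Take $l=1$ in (3) and cancel the Poisson factor to get $F(-\beta j)=\pi_1$. The cases $j=0$ and $j=1$ give $F(0)=F(-\beta)$, so $\beta=0$ because $F$ is strictly increasing. Thus $\mathcal{D}_1$ lies in the hyperplane $\{\beta=0\}$, which is a null set. □

### B. Proof of Theorem 2

Every $(\boldsymbol{\mu},\boldsymbol{\pi})\in\mathcal{D}_2$ has a match, so it satisfies (8) for some $\lambda$. This is the first assertion. It follows that $\mathcal{D}_2$ lies in the union of the hyperplanes $\{\pi_1=0\}$, $\{\pi_2=0\}$, and $\{\mu_1=\mu_2\}$, which is a null set. When $\mu_l=e^{\alpha l}$, the third hyperplane is replaced by $\{\alpha=0\}$. □

## References

[1] J. Pearl, *Causality*, 2nd ed. Cambridge University Press, 2009.

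[2] J. Peters, D. Janzing, and B. Schölkopf, *Elements of Causal Inference: Foundations and Learning Algorithms*. MIT Press, 2017.

[3] Y. Ni and B. Mallick, "Ordinal causal discovery," in *Proc. 38th Conference on Uncertainty in Artificial Intelligence*, PMLR vol. 180, 2022, pp. 1530–1540.

[4] G. Park and G. Raskutti, "Learning large-scale Poisson DAG models based on overdispersion scoring," in *Advances in Neural Information Processing Systems*, vol. 28, 2015.

[5] J. Shaska, U. Mitra, Y. Wang, and C. K. Johnson, "Ordinal-Poisson causal discovery," 2025. [Online]. Available: https://hdl.handle.net/2142/130307

[6] S. Mishra, Y. Wang, C. K. Johnson, and U. Mitra, "Epidemiological causal graph identification: Challenges, identifiability and algorithms," arXiv:2609.20676, 2026.

[7] S. Mishra and U. Mitra, "On the identifiability of mixed ordinal and exponential family causal DAGs under linear parametric models," arXiv:2609.17942, 2026.

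[8] W. Feller, "On a general class of 'contagious' distributions," *Annals of Mathematical Statistics*, vol. 14, no. 4, pp. 389–400, 1943.

[9] A. Chao, "Estimating the population size for capture-recapture data with unequal catchability," *Biometrics*, vol. 43, no. 4, pp. 783–791, 1987.
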